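# Proactive Resource Request over Many Periods: The Worst-Case Trade-off Between Forecast Order and Transportation Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relief agencies must request supplies before they know what will be needed. Zhang et al. (2024) optimize one such request from a demand forecast and leave longer horizons open. We ask how many trucks per period a forecast-driven agency needs in order to match, on every instance, the expected deprivation cost of the optimal multi-period policy with one truck. As in their base model, demand is exogenous and storage is free and unlimited. The horizon and the dependence among demands are arbitrary. A first-order forecast is the conditional law of demand, and a forecast of order $d+1$ also gives the law of future forecasts of order $d$. With $K$ resource types and exact forecasts of order $d$, the answer is $K^{1/(d+1)}$, up to rounding, if shortages can occur only after the last delivery. For arbitrary demand timing it lies between $\lfloor K^{1/(d+1)}\rfloor$ and $(4d+3)K^{1/(d+1)}$. Below the lower bound, no finite approximation ratio is possible. For the wider class of period costs that are nonincreasing in cumulative deliveries, we determine the answer within absolute constants for all $K$ and $d$. The bounds extend to nested Monte Carlo simulation, with an arbitrarily small additive error when costs are bounded.

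## 1. Introduction

Relief supplies travel over damaged roads, in limited quantities, and arrive hours after they are ordered. A local agency that waits for needs to be reported will therefore meet them late. Zhang et al. (2024) formulate the alternative as the proactive resource request (PRR) problem. They forecast demand with a neural temporal point process and divide one shipment among $K$ resource types to minimize expected deprivation cost. They name longer horizons as a direction for future research.

A longer horizon raises a new consideration. Today's truck should carry the resources whose need will become clear too late, while resources whose need will be announced in time can wait. Two resources can differ in this respect and still have identical demand forecasts. It is thus unclear how well an agency can do even with a perfectly accurate probabilistic forecast.

We answer this question in units of transportation capacity. The benchmark knows the whole stochastic model and uses one truck per period optimally. The agency knows the model only through forecasts of order $d$. Order one predicts demand, order two also predicts the future first-order forecasts, and so on. We seek the least number of trucks per period with which the agency matches the benchmark on every instance. Table 1 gives the results.

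**Table 1. Trucks required with $K\ge2$ types and forecasts of order $d\ge1$**

| Class of instances | Lower bound | Upper bound |
|---|---|---|
| Deprivation costs, shortages only after the last delivery | $\lfloor K^{1/(d+1)}\rfloor$ | $\lceil K^{1/(d+1)}\rceil$ |
| Deprivation costs, arbitrary timing | $\lfloor K^{1/(d+1)}\rfloor$ | $(4d+3)K^{1/(d+1)}$ |
| Period costs nonincreasing in cumulative deliveries | $\beta/6$ | $185\beta$ |

*Note.* Here $\beta=\min\{r\ge1:\binom{r+d}{d+1}\ge K\}$. Demand is exogenous, and storage is free and unlimited.

Under deprivation costs, an agency without forecasts needs $K$ trucks. Demand forecasts reduce the worst-case requirement to order $\sqrt K$, and greater accuracy cannot reduce it further. Forecasts of forecasts reduce it to order $K^{1/3}$. The upper bounds do not depend on the horizon or on the range of the costs, which matters because deprivation costs grow exponentially with delay. The lower bounds use indivisible loads. Those in the first two rows lose at most a factor $2(d+1)$ when resources are divisible.

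The proofs rest on two ideas. For the upper bounds, the agency periodically decides what should have been shipped during a past interval and uses its extra trucks to catch up. For the lower bounds, we construct demand processes in which the benchmark receives a prediction of the entire future that is revised at most $d$ times. Until the first revision, forecasts of order $d$ reveal nothing about that prediction.

## 2. Related Work

### 2.1. Resource Management for Disaster Response

Holguín-Veras et al. (2013) propose deprivation cost as the objective of relief logistics. Stochastic relief models commonly use two or three stages (Rennemo et al. 2014, Noyan et al. 2016). Zhang et al. (2024) prove the consistency of sample average approximation for a single request and bound the rounding loss of a greedy solution. They evaluate its repeated use empirically.

### 2.2. Inventory Control and Multistage Optimization

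For a single item with correlated demand, Levi et al. (2007, 2008) obtain 2-approximations from conditional demand distributions, with holding costs and with or without an ordering capacity. For several items sharing a capacity, Janakiraman et al. (2018) establish the optimality of simple rules in two asymptotic regimes.

Simulation-based methods are polynomial for certain programs with a fixed number of stages (Swamy and Shmoys 2012). For long packing problems with general correlations, Cetin et al. (2025) use recursive simulation to obtain an additive error proportional to the horizon. Wang et al. (2026) limit the number of times a multistage plan may be revised. Our comparison instead follows the resource augmentation approach of Kalyanasundaram and Pruhs (2000).

### 2.3. Prediction Processes and Dynamization

The forecast hierarchy is that of Aldous (1981) and Hoover and Keisler (1984); see also Bonnier et al. (2023). It is known to be strict, and processes that agree at low levels can have different optimal stopping values (Bartl et al. 2021).

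Our delivery timetables adapt the static-to-dynamic transformations of Bentley and Saxe (1980) and the background rebuilding of Overmars and van Leeuwen (1981). Binomial trade-offs are familiar in that literature (Mehlhorn 1981, Mathieu et al. 2021), and Lemma 3 is a variant of its counting bounds. Our planning problem is an information relaxation in the sense of Brown et al. (2010). The adviser in Section 5 borrows the mistake-bound viewpoint of Littlestone (1988).

These studies leave two gaps. First, the multi-period PRR problem lacks a guarantee against the optimal policy. Second, to our knowledge, the value of each level of the forecast hierarchy has not been quantified for a shared capacity. We address both.

## 3. Problem Formulation

There are $H$ periods and times $0<T_1<\dots<T_{H+2}$. The request of period $t$ is placed at $T_t$ and arrives at $T_{t+1}$. Demand still waiting at $T_{H+2}$ is met then. A truck carries one *load*, a vector $x\in\mathbb Z_+^K$ with $\sum_k w_kx_k\le W$, where $w_k>0$. Let $X_t$ be the sum of all loads requested through period $t$.

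The demand path $\xi$ lists the arrival time $a_{kj}$ of the $j$-th unit demanded of each type $k$. The initial stock of type $k$ is $R_k$, and demands are served first come, first served. A delay $\delta$ costs $\gamma_k(\delta)=e^{\phi+bc_k\delta}-e^\phi$, where $b,c_k>0$. The cost accrued between $T_{t+1}$ and $T_{t+2}$ is

$$
f_t(X_t,\xi)=\sum_{k=1}^K\ \sum_{j>R_k+X_{t,k}}\Big[\gamma_k\big((T_{t+2}-a_{kj})^+\big)-\gamma_k\big((T_{t+1}-a_{kj})^+\big)\Big]. \tag{1}
$$

No request affects the cost accrued before $T_2$, so the objective is $\mathbb E\sum_{t=1}^H f_t(X_t,\xi)$. We consider three nested classes of instances.

- The *build-up* class $\mathcal B$ has costs (1), with $f_t=0$ on every possible demand path for $t<H$. An example is stocking an area before a flood closes its roads.
- The *deprivation* class $\mathcal D$ has costs (1) and arbitrary demand timing.
- The *monotone* class $\mathcal M$ allows any nonnegative costs $f_t(X,\xi)$ that are nonincreasing in $X$. It includes a demand that accepts any one of several kits.

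Before request $t$, the agency observes a signal $S_t$ containing the demand so far and possibly other news. Let $\mathcal F_t=\sigma(S_1,\dots,S_t)$, with $\mathcal F_0$ trivial. The law $P$ of $(S_1,\dots,S_H,\xi)$ is unaffected by requests. We take it to have finite support and assume nothing else about it. Let $\mathrm{OPT}$ be the least expected cost of a nonanticipative policy that knows $P$ and has one truck per period.

Set $Z^0=\xi$ and define recursively

$$
\pi_t^j=\operatorname{Law}(Z^{j-1}\mid\mathcal F_t),\qquad Z^j=(Z^{j-1},\pi_1^j,\dots,\pi_H^j).
$$

We call $\pi_t^j$ the *forecast of order $j$*. Thus $\pi_t^1$ is the exact joint conditional law of all demand times, types and quantities. Each forecast determines the current forecasts of lower order.

**Example 1.** Let $K=3$, $H=2$ and $w_k=W=1$. One unit of a uniformly random type is demanded after the second delivery. Between the requests, a bulletin names a random pair containing that type. It also names the type itself, unless the pair equals a fixed pair $\sigma$.

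A planner who knows $\sigma$ first requests one member of it. The planner then requests either the other member or the named type, and incurs no cost. The initial first-order forecast, however, is uniform for every $\sigma$. Whichever type the agency requests first, $\sigma$ may consist of the other two, and a shortage then has probability at least $1/6$. A second-order forecast identifies $\sigma$.

**Definition 1 (Capacity Multiplier).** An *order-$d$ policy with $\rho$ trucks* selects $\rho$ loads in period $t$ using $S_1,\dots,S_t$, the forecasts $\pi_1^d,\dots,\pi_t^d$, and private randomness. It knows all data of the instance except $P$. For a class $\mathcal C$, the multiplier $\rho_{\mathcal C}(K,d)$ is the least positive integer $\rho$ for which some such policy has expected cost at most $\mathrm{OPT}$ on every $K$-type instance in $\mathcal C$.

Throughout, $K\ge2$ and $d\ge1$. Clearly $\rho_{\mathcal B}\le\rho_{\mathcal D}\le\rho_{\mathcal M}$.

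The vector $\bar x=(\lfloor W/w_k\rfloor)_{k\le K}$ dominates every load and fits in $K$ trucks. We call it a *blanket*. Sending one blanket per period matches $\mathrm{OPT}$ without forecasts. Fewer than $K$ trucks cannot do so without forecasts, even when $H=w_k=W=1$, because the demanded type is unknown.

## 4. Solution Method

We first reduce the design of a policy to a deterministic timetabling problem. We then construct timetables for the build-up class and for arbitrary timing.

### 4.1. Review Trees

A *review tree* is a finite rooted tree whose nodes $v$ carry integer times $t_v$. The root $o$ has time $0$, and times increase strictly along each path. A node $v\ne o$ with parent $v^-$ has length $\ell_v=t_v-t_{v^-}$. Each period $u$ is assigned to a node $v(u)$ with $t_{v(u)}\le u$. For the class $\mathcal B$, only period $H$ needs to be assigned. We delete nodes that lie on no path to an assigned node.

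At time $t_v$, node $v$ chooses loads for the $\ell_v$ periods since its parent's review. Blankets cover the periods between the last review and $u$.

A *slot* is one truck in one period. The tree is *$\rho$-deliverable* if the slots of $\rho$ trucks can be allocated in advance so that:

1. No node $v$ receives a slot before period $t_v$.
2. Through each assigned period $u$, every nonroot node $v$ on the path to $v(u)$ has received $\ell_v$ slots.
3. Through each assigned period $u$, blankets have received at least $K(u-t_{v(u)})$ slots.

Let $\mathcal L_n$ be the set of sums of $n$ loads. From the leaves upward, define

$$
Q_v(X)=\mathbb E\Big[\sum_{u:\,v(u)=v}f_u\big(X+(u-t_v)\bar x,\xi\big)+\sum_{c:\,c^-=v}V_c(X)\ \Big|\ \mathcal F_{t_v}\Big],
\qquad
V_v(X)=\min_{y\in\mathcal L_{\ell_v}}Q_v(X+y). \tag{2}
$$

**Algorithm 1 (Review and Catch Up).**

1. Set $Y_o=0$.
2. In period $t_v$, choose $y_v\in\mathcal L_{\ell_v}$ minimizing $Q_v(Y_{v^-}+y_v)$, and set $Y_v=Y_{v^-}+y_v$.
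3. Request the $\ell_v$ loads of $y_v$ in the slots of $v$.
4. In the blanket slots, request full single-type loads, cycling through the types.

**Lemma 1.** *On a $\rho$-deliverable review tree of depth at most $d$, Algorithm 1 is an order-$d$ policy with $\rho$ trucks. For monotone costs that vanish in unassigned periods, its expected cost is at most $\mathrm{OPT}$.*

*Proof.* Suppose the longest downward path from a nonroot node $v$ has $h$ nodes. By induction, the expression inside the expectation in (2) is a function of $\xi$ and of forecasts of order at most $h-1$. Hence $Q_v$ is determined by $\pi_{t_v}^h$, where $h\le d$. The algorithm therefore has order $d$.

Consider any vectors $Y_v$ such that $Y_o=0$, $Y_v$ is $\mathcal F_{t_v}$-measurable, and $Y_v-Y_{v^-}\in\mathcal L_{\ell_v}$. Taking expectations in (2) at $X=Y_v$ and summing over all nodes gives

$$
\mathbb E\sum_u f_u\big(Y_{v(u)}+(u-t_{v(u)})\bar x,\xi\big)
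=Q_o(0)+\sum_{v\ne o}\mathbb E\big[Q_v(Y_v)-V_v(Y_{v^-})\big]. \tag{3}
$$

Every term in the last sum is nonnegative, and Algorithm 1 makes every term zero. Deliverability gives $X_u\ge Y_{v(u)}+(u-t_{v(u)})\bar x$. By monotonicity, the algorithm costs at most $Q_o(0)$.

Now let $X^*$ be the cumulative requests of an optimal one-truck policy, and put $Y_v=X^*_{t_v}$ in (3). Since $\bar x$ dominates every load,

$$
X^*_{t_{v(u)}}+(u-t_{v(u)})\bar x\ge X_u^*.
$$

The left side of (3) is then at most $\mathrm{OPT}$, so $Q_o(0)\le\mathrm{OPT}$. ∎

For $d=1$ and costs (1), each $Q_v$ with $v\ne o$ is a sum over resource types. The algorithm then needs only a separate forecast for each type. Each summand is convex, because the bracket in (1) is nonincreasing in $j$. With unit weights, Step 2 is therefore solved exactly by adding units in order of marginal cost reduction, as in the greedy method of Zhang et al. (2024).

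### 4.2. A Timetable for the Build-up Class

For a positive integer $\rho$, write $s_i=1+\rho+\dots+\rho^i$.

**Proposition 1.** *If $K\le\rho^{d+1}$, then $\rho_{\mathcal B}(K,d)\le\rho$.*

*Proof.* Let $z=\lfloor H/s_d\rfloor$. For $j=0,\dots,d$, set

$$
r_j=(z+1)s_{d-j},\qquad t_j=\max\{0,H+1-r_j\}.
$$

Then $t_0=0$ and $t_d=H-z>0$. Take the path through the distinct times $t_j$ as the review tree, and assign $H$ to its last node.

Allocate slots backward from period $H$: first to node $d$, then to node $d-1$, and so on, and finally to $z$ blankets. If $t_j>0$, the number of slots needed by nodes $j,\dots,d$ is

$$
t_d-t_{j-1}\le r_{j-1}-(z+1)=\rho r_j=\rho(H+1-t_j).
$$

Thus node $j$ receives no slot before $t_j$. The total number of slots is

$$
H-z+Kz\le H+(\rho^{d+1}-1)H/s_d=\rho H.
$$

The tree is $\rho$-deliverable, and Lemma 1 applies. ∎

### 4.3. Timetables for Arbitrary Demand Timing

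When costs accrue in every period, each period needs its own path of reviews. Nearby periods can share their early reviews. Two ways of sharing give two exchanges of depth for capacity.

**Proposition 2.** *For all integers $r\ge1$ and $B\ge2$ and every horizon, there are review trees that assign every period and have*

*(a) depth at most $r$, deliverable with $4r(B-1)+\lceil 2K/B^r\rceil$ trucks;*

*(b) depth at most $2r(B-1)$, deliverable with $4r+\lceil 2(B-1)K/B^r\rceil$ trucks.*

*Proof.* See Appendix A.

Let $\kappa=K^{1/(d+1)}$, and take $r=d$ and $B=\lceil\kappa\rceil$ in part (a). Since $B-1<\kappa$ and $\lceil2K/B^d\rceil\le3\kappa$, Lemma 1 yields

$$
\rho_{\mathcal M}(K,d)\le(4d+3)K^{1/(d+1)}. \tag{4}
$$

## 5. Worst-Case Evaluation

We now compare these policies with all order-$d$ policies. Unless stated otherwise, the instances below have $w_k=W=1$, equal importance scores $c_k$, and no initial stock.

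### 5.1. Hiding an Adviser from the Forecasts

A *scenario tree* is a finite set $A$ of sequences $a=(a_1,\dots,a_{H+1})$ with a common first coordinate. Each scenario has a demand path $\xi(a)$, whose part up to $T_t$ is determined by the prefix $a_{\le t}$. An *unadvised strategy* chooses request $t$ from $a_{\le t}$.

An *advice sequence* for $a$ is a sequence $\hat a^1,\dots,\hat a^{H+1}$ in $A$ with $\hat a^t_{\le t}=a_{\le t}$ for every $t$. A *revision* is an index $t$ with $\hat a^{t+1}\ne\hat a^t$. An *advised strategy* chooses request $t$ from $\hat a^1,\dots,\hat a^t$. We call the tree *$d$-safe* if some advised strategy with one truck has zero cost for every scenario and every advice sequence with at most $d$ revisions.

**Lemma 2.** *For a $d$-safe tree $A$, there are laws $P_\sigma$, $\sigma\in A$, each with $\mathrm{OPT}=0$ and with the following property. Every order-$d$ policy induces an unadvised strategy, with the same capacity and private randomness, such that for every $\sigma$,*

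$$
\mathbb E_{P_\sigma}[\text{cost of the policy}]\ \ge\ |A|^{-d}\ \mathbb E[\text{cost of the strategy in scenario }\sigma].
$$

*Proof.* Draw $\alpha^0,\dots,\alpha^{d-1}$ independently and uniformly from $A$, and set $\alpha^d=\sigma$. The true demand is $\xi(\alpha^0)$. For $t\le H+1$, define

$$
\lambda_t=\max\{j\le d:\ \alpha^0_{\le t}=\alpha^1_{\le t}=\dots=\alpha^j_{\le t}\}.
$$

The signal is

$$
S_t=\big(\alpha^0_{\le t},\ \lambda_t,\ (\alpha^j)_{\lambda_t\le j<d}\big).
$$

This defines $P_\sigma$. A planner who knows $\sigma$ can form the advice $\hat a^t=\alpha^{\lambda_t}$. Since $\lambda_t$ is nonincreasing and lies in $\{0,\dots,d\}$, the advice has at most $d$ revisions. Hence $\mathrm{OPT}=0$.

We next compute the forecasts. For fixed $\sigma$, the signal $S_t$ determines all earlier signals. Consider a possible value of $S_t$ with prefix $h$ and level $\lambda_t=i$. This value occurs exactly when $\alpha^0,\dots,\alpha^{i-1}$ extend $h$ and $\alpha^i,\dots,\alpha^{d-1}$ equal their displayed values. Therefore:

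> (∗) Given $\mathcal F_t$, the scenarios $\alpha^0,\dots,\alpha^{\lambda_t-1}$ are independent and uniform over the extensions of $\alpha^0_{\le t}$. The other scenarios are fixed.

We claim that for $j\le d-1$, the variable $Z^j$ is a function of $(\alpha^0,\dots,\alpha^j)$, and that this function is the same for every $\sigma$. This is true for $j=0$. Suppose it holds for $j-1$, and let $i=\min\{\lambda_t,j\}$. By (∗), the forecast $\pi_t^j$ is a function of

$$
\alpha^0_{\le t},\qquad i,\qquad \alpha^i,\dots,\alpha^{j-1}, \tag{5}
$$

and this function does not depend on $\sigma$. Moreover, $i$ is determined by $\alpha^0,\dots,\alpha^j$. The claim follows.

The description (5) also applies to $j=d$. As long as $\lambda_t=d$, both $S_t$ and $\pi_t^d$ are therefore functions of $\alpha^0_{\le t}$ alone, and these functions do not depend on $\sigma$. The policy's responses to these inputs define one unadvised strategy.

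With probability $|A|^{-d}$, all of $\alpha^0,\dots,\alpha^{d-1}$ equal $\sigma$. Then $\lambda_t=d$ throughout, and the policy plays that strategy in scenario $\sigma$. Costs are nonnegative on the remaining outcomes. ∎

In particular, suppose every deterministic unadvised strategy with $\rho$ trucks has positive cost in some scenario of a $d$-safe tree. Since $A$ is finite, every order-$d$ policy with $\rho$ trucks, randomized or not, has positive expected cost on some instance with $\mathrm{OPT}=0$. We then say that *$\rho$ trucks fail*. Failure rules out every finite approximation ratio.

### 5.2. Results for Deprivation Costs

**Theorem 1.** *For the build-up class,*

$$
\lfloor K^{1/(d+1)}\rfloor\le\rho_{\mathcal B}(K,d)\le\lceil K^{1/(d+1)}\rceil.
$$

*Fewer than $\lfloor K^{1/(d+1)}\rfloor$ trucks fail.*

*Proof.* Proposition 1 gives the upper bound. Let $1\le\rho<\lfloor K^{1/(d+1)}\rfloor$. Then $s_{d+1}\le(\rho+1)^{d+1}\le K$. Take $H=s_d$ and a fixed set $C_1$ of $\rho H+1=s_{d+1}$ types. A scenario is a chain

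$$
C_1\supset C_2\supset\dots\supset C_{H+1},\qquad |C_t|=\rho(H+1-t)+1.
$$

One unit of the single type in $C_{H+1}$ is demanded at $T_{H+1}$.

Consider a deterministic unadvised strategy with $\rho$ trucks. After request $t$, remove $\rho$ types from $C_t$, including all its members just requested. The surviving type has never been requested, so the strategy incurs positive cost.

It remains to show that the tree is $d$-safe. We prove the following by induction on $i$. An advised strategy can secure zero cost if, after seeing $\hat a^t$, it has at least $s_i$ requests left and faces at most $i$ further revisions.

For $i=0$, it requests the advised survivor. For $i\ge1$, let $t'=H+1-s_{i-1}$. The current advice predicts a set $C_{t'}$ of size $\rho s_{i-1}+1=s_i$, and the strategy starts requesting its members one at a time.

- If different advice arrives by period $t'$, at least $s_{i-1}$ requests and at most $i-1$ revisions remain. The induction hypothesis applies.
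- Otherwise $\hat a^{t'}=\hat a^t$, so the predicted set is the true $C_{t'}$. The strategy ignores later advice and completes its $s_i$ requests, which include the survivor.

The case $i=d$, $t=1$ proves safety, and Lemma 2 applies. ∎

**Theorem 2.** *For deprivation costs with arbitrary demand timing,*

$$
\lfloor K^{1/(d+1)}\rfloor\le\rho_{\mathcal D}(K,d)\le(4d+3)K^{1/(d+1)}.
$$

*Proof.* Combine Theorem 1, inequality (4), and $\mathcal B\subset\mathcal D\subset\mathcal M$. ∎

The construction in Theorem 1 uses indivisible loads and very rare scenarios. The next result shows that, for fixed $d$, the exponent depends on neither feature.

**Proposition 3.** *Let $w_k=1$, let $W$ be any positive integer, and let $s=\lfloor K^{1/(d+1)}\rfloor$. Allow fractional requests of total size $\rho W$ per period, with costs interpolated linearly. If $\rho\le s/(2(d+1))$, then every order-$d$ policy has expected shortage at least $W/(2K^d)$ on some build-up instance with total demand $W$ and $\mathrm{OPT}=0$.*

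*Proof.* Label $s^{d+1}$ types by strings of $d+1$ digits in base $s$. A scenario selects one type, of which $W$ units are demanded at $T_{H+1}$. Stage $i=0,\dots,d$ lasts $s^{d-i}$ periods, during which the first $i$ digits are visible.

In stage $i$, an advised strategy requests $W$ units of each type sharing its first $i+1$ digits with the advice held at the start of that stage. There are $d+1$ stages and at most $d$ revisions. For some stage, the advice is therefore unchanged when the next digit appears. That stage stocks the demanded type, so the tree is $d$-safe.

Under a uniformly random scenario, a unit requested in stage $i$ by an unadvised strategy has the demanded type with probability at most $s^{-(d+1-i)}$. The expected useful stock is thus at most

$$
\sum_{i=0}^d\rho Ws^{d-i}s^{-(d+1-i)}=(d+1)\rho W/s\le W/2.
$$

Cost is proportional to shortage, and the proof of Lemma 2 does not use integrality. Average its inequality over $\sigma$ and use $|A|\le K$. ∎

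### 5.3. Results for Monotone Costs

For the monotone class, the two timetables of Proposition 2 are together optimal within an absolute constant.

**Theorem 3.** *Let $\beta=\min\{r\ge1:\binom{r+d}{d+1}\ge K\}$. Then*

$$
\beta/6<\rho_{\mathcal M}(K,d)\le185\beta.
$$

*Any $\rho\le\beta/6$ trucks fail, even on instances with a single demand that accepts any kit from a list.*

*Proof.* See Appendix B.

The classes behave very differently when $d$ is large. In the build-up class, two trucks suffice once $d+1\ge\log_2K$. In the monotone class, $\rho$ trucks can suffice only if

$$
K\le\binom{6\rho-1+d}{d+1}\le(d+2)^{6\rho-2}.
$$

A fixed fleet then requires a forecast order that grows as a power of $K$.

### 5.4. Results for Simulated Forecasts

Generative forecasters supply samples. A *rollout* from a signal history draws the remaining signals and the demand path from their conditional law. It has depth one if it starts from a nonempty prefix of the observed history. It has depth $j+1$ if it starts from a nonempty prefix of a depth-$j$ rollout. A *depth-$d$ rollout policy* accesses $P$ only through the observed history and rollouts of depth at most $d$. The sampling procedure of Zhang et al. (2024) has depth one.

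**Theorem 4.** *(a) Suppose $\sum_tf_t(0,\xi)\le M$ surely, for a known $M$. For $\varepsilon>0$, let*

$$
n=\big\lceil2d^4H^2M^2\varepsilon^{-2}\ln(2|\mathcal L_H|)\big\rceil.
$$

*With the numbers of trucks in the upper bounds of Theorems 1–3, a depth-$d$ rollout policy attains expected cost at most $\mathrm{OPT}+\varepsilon$ on the corresponding class. It uses at most $d^2Hn^d$ rollouts.*

*(b) Fix any finite limit on the number of rollouts. The failure statements of Theorems 1 and 3 hold for depth-$d$ rollout policies within that limit. With one additional resource type, they hold even when the only signals are past demands.*

*Proof.* See Appendix C.

Since $\ln|\mathcal L_H|\le\sum_k\ln(1+H\bar x_k)$, the sample size in part (a) is polynomial in $K$, $H$, $M/\varepsilon$ and the logarithms of the load sizes for fixed $d$.

## 6. Discussion and Conclusion

### 6.1. Contributions

We have extended proactive resource request to arbitrary horizons and measured the worst-case value of forecasts in transportation capacity. Under deprivation costs, forecasts of any fixed order $d$ require a multiplier of order $K^{1/(d+1)}$. For build-up problems, the multiplier is determined up to rounding. Lemma 2 makes no use of the structure of inventory costs, so it may also give lower bounds for other forecast-driven decisions.

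### 6.2. Implications for Disaster Response Management

The results suggest two principles for systems designed around worst-case guarantees.

**Principle 1: Predict when a need will become known.** Separate first-order forecasts for each type already attain order $\sqrt K$ under deprivation costs. The exact joint law does not improve that order, whereas predicting future forecasts does.

**Principle 2: Branch simulations at future dates.** No fixed number of rollouts from the observed history overcomes the square-root bound. One further level of branching achieves the cube root, up to sampling error.

### 6.3. Limitations and Future Research

First, our policies accumulate surplus stock, so holding costs or storage limits would require another analysis. Second, the results concern information and capacity. We do not claim that (2) can be solved efficiently for general monotone costs. Third, the hard instances are specially constructed, and practical demand processes may need much less capacity. Finally, Theorem 2 leaves a factor of order $d$ unresolved. The factor is absent in Theorem 1, and the stronger lower bound of Theorem 3 uses alternative kits.

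## References

Aldous D (1981) Weak convergence and the general theory of processes. Unpublished monograph.

Bartl D, Beiglböck M, Pammer G (2021) The Wasserstein space of stochastic processes. arXiv:2104.14245.

Bentley JL, Saxe JB (1980) Decomposable searching problems I. Static-to-dynamic transformation. *J. Algorithms* 1(4):301–358.

Bonnier P, Liu C, Oberhauser H (2023) Adapted topologies and higher rank signatures. *Ann. Appl. Probab.* 33(3). arXiv:2005.08897.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Holguín-Veras J, Pérez N, Jaller M, Van Wassenhove LN, Aros-Vera F (2013) On the appropriate objective function for post-disaster humanitarian logistics models. *J. Oper. Management* 31(5):262–280.

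Hoover DN, Keisler HJ (1984) Adapted probability distributions. *Trans. Amer. Math. Soc.* 286(1):159–201.

Janakiraman G, Nagarajan M, Veeraraghavan S (2018) Simple policies for managing flexible capacity. *Manufacturing Service Oper. Management* 20(2):333–346.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *J. ACM* 47(4):617–643.

Levi R, Pál M, Roundy RO, Shmoys DB (2007) Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* 32(2):284–302.

Levi R, Roundy RO, Shmoys DB, Truong VA (2008) Approximation algorithms for capacitated stochastic inventory control models. *Oper. Res.* 56(5):1184–1199.

Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4):285–318.

Mathieu C, Rajaraman R, Young NE, Yousefi A (2021) Competitive data-structure dynamization. arXiv:2011.02615.

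Mehlhorn K (1981) Lower bounds on the efficiency of transforming static data structures into dynamic structures. *Math. Systems Theory* 15:1–16.

Noyan N, Balcik B, Atakan S (2016) A stochastic optimization model for designing last mile relief networks. *Transportation Sci.* 50(3):1092–1113.

Overmars MH, van Leeuwen J (1981) Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inform. Process. Lett.* 12(4):168–173.

Rennemo SJ, Rø KF, Hvattum LM, Tirado G (2014) A three-stage stochastic facility routing model for disaster response planning. *Transportation Res. Part E* 62:116–135.

Swamy C, Shmoys DB (2012) Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41(4):975–1004.

Wang C, Estes AS, Richard JPP (2026) Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166.

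Zhang H, Zhao X, Fang X, Chen B (2024) Proactive resource request for disaster response: A deep learning-based optimization model. *Inform. Systems Res.* 35(2). arXiv:2307.16661.

# Supplementary Materials

## Appendix A. Proof of Proposition 2

Set $g=2$ for part (a) and $g=B$ for part (b).

**Windows.** Partition the positive integers into consecutive epochs $E_0,E_1,\dots$ with $|E_\nu|=g^\nu B^r$. Epoch $\nu$ starts in period

$$
p_\nu=1+B^r\frac{g^\nu-1}{g-1}.
$$

Epochs are windows of level $0$. Divide each window of level $j<r$ into $B$ equal windows of level $j+1$, called its children. A window $I$ with first period $p$ has *anchor* $\tau(I)=p+1-|I|$. Note that $\tau(E_\nu)\le2-B^r\le0$.

If a window $J$ has children of length $L$, its child number $i\in\{0,\dots,B-1\}$ has anchor

$$
\tau(J)+(B-1+i)L. \tag{6}
$$

**Nodes.** For each such $J$, create nodes $(J,m)$ with times $\tau(J)+mL$. Child $i$ of $J$ is *represented* by $(J,B-1+i)$, whose time is that child's anchor by (6). Every epoch is represented by the root.

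- In part (a), $m$ ranges over $B-1,\dots,2B-2$. The parent of $(J,m)$ is the representative of $J$.
- In part (b), $m$ ranges over $1,\dots,2B-2$. The parent of $(J,m)$ is $(J,m-1)$, where $(J,0)$ denotes the representative of $J$.

Merge all nodes with nonpositive times into the root. A remaining node $(J,m)$ has length at most $(2B-2)L$ in part (a) and at most $L$ in part (b).

Assign each period $u\le H$ to the representative of its level-$r$ window, and delete unused nodes. The path to $v(u)$ has at most one node per level in part (a) and at most $2B-2$ in part (b). This proves the depth bounds. For $u\in E_\nu$, the definition of the anchor gives

$$
0\le u-t_{v(u)}\le2(g^\nu-1). \tag{7}
$$

**Slots.** Reserve for $(J,m)$ the $L$ consecutive periods starting at its time. Give it $2B-2$ trucks in part (a) and one truck in part (b). These slots cover its length.

Suppose $(J,m)$ lies on the path to $v(u)$. Then $u$ belongs to some child $i$ of $J$, and $m\le B-1+i$. The node's last slot is no later than $\tau(J)+(B+i)L-1$. This is the first period of that child, so the node's requests are complete by period $u$.

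**Trucks for one epoch.** Fix an epoch and a level. In part (a), each node uses the $L$ periods ending at the first period of the window it represents. These intervals are disjoint, so $2B-2$ trucks suffice.

In part (b), the intervals of the nodes $(J,m)$ for a fixed $J$ are disjoint and lie in $[\tau(J),\tau(J)+2|J|)$. Anchors of successive windows are $|J|$ apart, so two trucks suffice.

Summing over the $r$ levels, one epoch needs at most $2r(B-1)$ trucks in part (a) and $2r$ trucks in part (b).

**Overlap between epochs.** All slots for epoch $\nu$ end within $E_\nu$ or earlier. For $\nu\ge1$, every window of positive level in $E_\nu$ has anchor at least

$$
p_\nu+1-g^\nu B^{r-1}>p_{\nu-1},
$$

because $g\le B$. Every node of the epoch has time at least such an anchor, except for the nodes $(E_\nu,m)$ with $m\le B-2$ in part (b). For those nodes, $L=|E_{\nu-1}|$ and the time is at most

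$$
p_\nu+1-2L=\tau(E_{\nu-1})\le0.
$$

They have therefore been merged into the root. Thus epoch $\nu$ uses slots only in $E_{\nu-1}\cup E_\nu$, and at most two epochs use any period. This gives the terms $4r(B-1)$ and $4r$.

**Blankets.** By (7), a period $u\in E_\nu$ requires at most $2K(g^\nu-1)$ blanket slots. Since $u>B^r(g^\nu-1)/(g-1)$, it suffices to devote $\lceil2(g-1)K/B^r\rceil$ trucks to blankets in every period. Adding these trucks proves both parts. ∎

## Appendix B. Proof of Theorem 3

### B.1. Upper Bound

We use $\binom nk\le(en/k)^k$. The definition of $\beta$ gives $(d+1)K^{1/(d+1)}\le e(\beta+d)$. If $d<16\beta$, inequality (4) therefore yields

$$
\rho_{\mathcal M}(K,d)\le4e(\beta+d)\le68e\beta<185\beta.
$$

If $d\ge16\beta$, take $r=8\beta$ and $B=1+\lfloor d/(16\beta)\rfloor\ge2$. Then $2r(B-1)\le d$, and

$$
K\le\binom{\beta+d}{\beta-1}\le\binom{\beta+d}{\beta}\le\big(e(1+16B)\big)^\beta\le B^{7\beta}\le B^{r-1}.
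$$

By Proposition 2(b) and Lemma 1, $32\beta+2$ trucks suffice.

### B.2. A Counting Lemma

**Lemma 3.** *Let $q,d\ge0$, and let $G$ be a finite set of integers. For each $i\in G$, let $\Theta_i$ be a set of at most $q$ integers. Suppose that for every $u\in G$, the elements of $G$ up to $u$ can be split into at most $d$ blocks, consecutive in the order of $G$, with the following property: if $i$ belongs to a block with maximum $m$, then $\Theta_i\cap[m,u]\ne\emptyset$. Then $|G|\le\binom{q+d}{d}-1$.*

*Proof.* If $q=0$ or $d=0$, the set $G$ must be empty. Otherwise, assume $G$ is nonempty and use induction on $q+d$. Fix a split for each $u$, and let $m^*$ be the largest element appearing in any first block.

Every $i\in G$ with $i\le m^*$ has a member of $\Theta_i$ that is at least $m^*$. Such members are not needed when $u<m^*$. After deleting them, the elements of $G$ below $m^*$ satisfy the hypothesis with parameters $(q-1,d)$.

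The elements above $m^*$ never belong to a first block. Restricting the splits to them gives the hypothesis with parameters $(q,d-1)$. Hence

$$
|G|\le\Big[\tbinom{q+d-1}{d}-1\Big]+1+\Big[\tbinom{q+d-1}{d-1}-1\Big]=\tbinom{q+d}{d}-1.\qquad∎
$$

### B.3. Lower Bound

Let $1\le\rho\le\beta/6$ and $H=2\binom{2\rho-1+d}{d}$. We use $H$ groups of $2\rho$ types each. Enough types are available, because $6\rho-1<\beta$ implies

$$
2\rho H=4\rho\binom{2\rho-1+d}{d}\le\sum_{j=2\rho-1}^{6\rho-2}\binom{j+d}{d}\le\binom{6\rho-1+d}{d+1}<K.
$$

**Scenarios.** Coordinate $a_{t+1}$ names the types that are *retired* after period $t$ and states whether the scenario stops. Each type is retired at most once, and at least one type in every group is never retired. The scenario stops after exactly one period $u\le H$, and its later coordinates are blank. Write $\theta(k)$ for the period after which type $k$ is retired, with $\theta(k)=\infty$ if it never is.

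A single demand arrives at $T_{u+1}$. It accepts a kit containing one type $k_i$ from each group $i\le u$ if there are integers $0=u_0\le u_1\le\dots\le u_d\le u$ such that

$$
\theta(k_i)\ge u_j\ \text{ for }u_{j-1}<i\le u_j,\qquad \theta(k_i)=\infty\ \text{ for }u_d<i\le u. \tag{8}
$$

The demand accrues deprivation cost until the stock contains an acceptable kit, or until $T_{H+2}$. These costs are monotone.

**The tree is $d$-safe.** In period $i$, request a type $k_i$ from group $i$ that is never retired under $\hat a^i$. Let $u_1<\dots<u_h$ be the revisions, where $h\le d$. They are all at most $u$, because $a_{\le u+1}$ determines the scenario.

If $u_{j-1}<i\le u_j$, then $\hat a^i=\hat a^{u_j}$. This advice is correct about retirements after periods $1,\dots,u_j-1$, so $\theta(k_i)\ge u_j$. If $i>u_h$, the advice is the true scenario, so $\theta(k_i)=\infty$. Setting $u_{h+1}=\dots=u_d=u_h$ gives (8).

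**Unadvised strategies incur a cost.** Run a deterministic unadvised strategy with $\rho$ trucks for $H$ periods without stopping early. Call a group *full* once all its types have been requested. After each period, retire the types first requested in that period, except those in groups that are now full. For every $u$, stopping this run after period $u$ gives a valid scenario with the same first $u$ requests.

Suppose the strategy has zero cost in all these scenarios. Let $G$ be the set of groups that never become full during the run. At most $\rho H$ units are requested, so $|G|\ge H/2$. For $i\in G$, let $\Theta_i$ be the set of periods in which some type of group $i$ is first requested. Then $|\Theta_i|\le2\rho-1$.

Fix $u\in G$. In the scenario stopped after $u$, the stock $X_u$ contains a kit satisfying (8). For each $i\in G$ with $i\le u$, the type $k_i$ was retired when it was first requested. Thus $\theta(k_i)\in\Theta_i\cap[1,u]$, and (8) forces $i\le u_d$. The nonempty sets $G\cap(u_{j-1},u_j]$ therefore form a split as required in Lemma 3. That lemma gives

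$$
|G|\le\binom{2\rho-1+d}{d}-1<H/2,
$$

a contradiction. By Lemma 2, $\rho$ trucks fail. ∎

## Appendix C. Proof of Theorem 4

### C.1. Part (a)

In (2), replace each conditional expectation by an average over $n$ independent rollouts. Along each rollout, estimate the values of the children recursively with fresh rollouts. Denote the resulting estimate by $\widehat Q_v$. Every averaged term lies in $[0,M]$, and the rollouts have depth at most $d$.

Let $\eta_v$ be the largest value, over signal histories at time $t_v$, of

$$
\mathbb E\max_{X\in\mathcal L_{t_v}}|\widehat Q_v(X)-Q_v(X)|.
$$

Taking a minimum does not increase a uniform error. Hoeffding's lemma, applied to the maximum of at most $2|\mathcal L_H|$ signed sample deviations, therefore gives

$$
\eta_v\le\eta+\sum_{c:\,c^-=v}\eta_c,\qquad \eta=M\sqrt{\frac{\ln(2|\mathcal L_H|)}{2n}}.
$$

The tree has at most $dH$ nonroot nodes. Each has at most $d$ nonroot ancestors, counting itself. Hence $\sum_{v\ne o}\eta_v\le d^2H\eta$.

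Run Algorithm 1 with $\widehat Q_v$ in place of $Q_v$. Identity (3) remains valid, because the rollouts already drawn are conditionally independent of the actual future given the observed history. Its term for $v$ is at most $2\eta_v$. The expected cost is therefore at most

$$
\mathrm{OPT}+2d^2H\eta\le\mathrm{OPT}+\varepsilon.
$$

Each pair consisting of a node and one of its nonroot ancestors accounts for at most $n^d$ rollouts. There are at most $d^2H$ such pairs.

### C.2. Part (b)

Let $N_0$ be the limit on the number of rollouts, and take the laws $P_\sigma$ from the relevant lower bound. By Lemma 2, there is a constant $c>0$ such that every order-$d$ policy with $\rho$ trucks has expected cost at least $c$, averaged over $\sigma$. Let $M_0$ bound the total cost on these instances.

We disguise the signals. Draw independent labels uniformly from $\{1,\dots,N\}$, one for each of the steps $1,\dots,H+1$. A dictionary $\Gamma$ assigns a value of $S_t$ to each label string of length $t\le H$, and a demand path to each string of length $H+1$. Generate $\Gamma$ recursively. Each entry is drawn independently from its conditional law under $P_\sigma$, given the entries of its prefixes.

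For fixed $\sigma$ and $\Gamma$, this is a finite instance whose observed signals are the labels and the demand so far. A planner who knows the instance can decode the labels. Every decoded path lies in the support of $P_\sigma$, so $\mathrm{OPT}=0$.

Now draw $\sigma$ uniformly, draw $\Gamma$, and run a depth-$d$ rollout policy. Compare this with an ideal experiment in which every newly drawn label receives a fresh dictionary entry. The experiments can be coupled to agree until two drawn labels coincide. This has probability at most

$$
(N_0+1)^2(H+1)^2/N.
$$

In the ideal experiment, labels are independent noise, and rollouts convey only their demand paths. An order-$d$ policy can reproduce this experiment under $P_\sigma$. For a depth-one rollout from time $t$, it draws $Z^{d-1}$ from $\pi_t^d$. The draw contains the demand path and, if $d>1$, all order-$(d-1)$ forecasts along that path. Depth-two rollouts are drawn from those forecasts, and so on through depth $d$. The policy generates the labels privately.

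The ideal experiment therefore has expected cost at least $c$. The actual experiment has expected cost at least

$$
c-M_0(N_0+1)^2(H+1)^2/N,
$$

which is positive for large $N$. Some fixed pair $(\sigma,\Gamma)$ consequently gives positive expected cost.

Finally, add one resource type with initial stock $H$. Before each request, let one unit of it be demanded at one of $N$ distinct instants following the previous request, with the instant encoding the current label. These demands never incur a cost, and the demand history now contains every signal. ∎
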